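# Necessary and Sufficient Lyapunov Conditions for Predefined-Time Stability, with Sharp Settling-Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note turns the sufficient Lyapunov condition for predefined-time stability of Jiménez-Rodríguez et al. into a necessary and sufficient one. The systems are upper semicontinuous differential inclusions with nonempty compact convex values, and the settling-time function may be discontinuous. The origin is shown to be fixed-time stable with bound $T_c$ if and only if, on each annulus, some Lyapunov function satisfies their inequality with the same $T_c$. Next, the least $T_c$ is determined for which one positive continuous function satisfies the inequality everywhere off the origin; this function need not vanish at the origin or be radially unbounded. For systems that are locally Lipschitz off the origin, this constant is at most twice the true settling-time bound, and the factor two is optimal in every dimension $n\ge2$. For continuous systems with unique forward solutions it can be infinite. Finally, the same constant is shown to be the infimum of the settling-time bounds that survive small state-dependent perturbations.

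## I. Introduction

A control task with a deadline calls for more than asymptotic convergence. Finite-time stability [1] brings each solution to the equilibrium after a finite time, and fixed-time stability [2] bounds that time over all initial states. Predefined-time stability [3] asks, in addition, that tuning can make the bound as small as desired.

The standard test for the last property is the theorem of Jiménez-Rodríguez, Muñoz-Vázquez, Sánchez-Torres, Defoort and Loukianov [4, Theorem 1], which unifies several earlier criteria. It requires a continuous, positive definite and radially unbounded function satisfying inequality (2) below. Further sufficient conditions appear in [5], [6]. The test is not necessary, since it forces the settling-time function to be continuous at the origin.

This continuity is also a usual hypothesis of converse results. It is assumed in [1], and in the closest converse for predefined bounds, [7, Theorem 17], which produces a continuous Lyapunov function. It is used in [8] to obtain continuous functions certifying finite-time rates. For continuous vector fields, [9] characterizes fixed-time stability without it, by an integral evaluated along the solutions; the converses in [9] for differential inequalities need additional hypotheses.

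This note treats differential inclusions whose settling-time function may be discontinuous. With $T^*$ denoting the least settling-time bound, the contributions are as follows.

- Requiring (2) on one annulus at a time gives a necessary and sufficient condition, with no loss in the bound (Theorem 1).
- For a fixed-time stable origin, one positive continuous function satisfies (2) on $\mathbb R^n\setminus\{0\}$ exactly when $T_c\ge\Theta$, where $\Theta$ is given by (6). If $T_c>\Theta$, it can be taken real analytic (Theorem 2).
- Under continuous dependence of solutions, in particular for systems locally Lipschitz off the origin, $\Theta\le2T^*$ (Theorem 3). The factor two is optimal, and forward uniqueness alone does not even make $\Theta$ finite (Examples 1 and 2).

As an application, $\Theta$ is identified as the threshold for settling-time bounds that tolerate measurement errors and disturbances (Corollary 2).

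## II. Preliminaries

### A. Notation

- $\mathbb R_+=(0,\infty)$, $\Omega=\mathbb R^n\setminus\{0\}$, and $\mathbb B$ is the closed unit ball.
- $A_\mu=\{x:\mu<\|x\|<1/\mu\}$ for $0<\mu<1$.
- Upper and lower semicontinuous are abbreviated usc and lsc.
- For a function $g$ on $\Omega$, its usc envelope is $\overline g(x)=\inf_{r>0}\sup_{\|z-x\|<r}g(z)$.

### B. On predefined-time stability

Consider the system
$$\dot x\in F(x;\rho),\qquad x\in\mathbb R^n,\tag{1}$$
with tunable parameters $\rho$. Throughout, $F(\cdot;\rho)$ is upper semicontinuous with nonempty, compact, convex values. This covers Filippov solutions of measurable, locally bounded vector fields [10]. Solutions exist locally in both time directions and need not be unique. When $\rho$ is fixed, it is omitted. For a $C^1$ function $U$, write
$$\mathcal DU(x)=\max_{v\in F(x)}\nabla U(x)\cdot v.$$

**Definition 1.** The settling time $T(x)$ is the infimum of those $\tau\ge0$ such that every solution from $x$ vanishes on $[\tau,\infty)$. The origin of (1) is *fixed-time stable* if all solutions extend to $[0,\infty)$, the origin is Lyapunov stable, and $T^*:=\sup_xT(x)<\infty$. It is *predefined-time stable* if, for every $T_c\in\mathbb R_+$, some $\rho$ makes it fixed-time stable with $T^*\le T_c$.

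An *arc of duration* $t\ge0$ is a solution $y:[0,t]\to\Omega$. Let $T^+(x)$ and $T^-(x)$ be the suprema of the durations of the arcs that start and end at $x$, respectively. If the origin is fixed-time stable, then $T^+=T$ and $T^-\le T^*$ on $\Omega$.

**Definition 2.** A function $u:\Omega\to[0,\infty]$ is a *countdown* if $u(y(0))\ge t+u(y(t))$ for every arc $y$ of duration $t$.

By concatenation of arcs, $T^+$ is a countdown. Every countdown dominates it.

Three classical results will be used.

- **(R1)** [11] If the origin is Lyapunov stable and all solutions extend to $[0,\infty)$ and tend to $0$, there is a positive definite, radially unbounded $W\in C^\infty(\mathbb R^n)$ with $\mathcal DW<0$ on $\Omega$.
- **(R2)** [12] Given $g\in C^1(\Omega)$ and a continuous $\eta:\Omega\to\mathbb R_+$, some real analytic $\tilde g$ on $\Omega$ satisfies $|\tilde g-g|+\|\nabla\tilde g-\nabla g\|<\eta$.
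- **(R3)** [13, Sec. 1.4] If $y_j\to y$ uniformly, $\dot y_j\to\dot y$ weakly in $L^1$, and the distance from $(y_j,\dot y_j)$ to the graph of $F$ tends to zero a.e., then $y$ is a solution.

For a fixed-time stable origin, $W$ always denotes a function given by (R1).

### C. Class $\mathcal K^1$ functions and the Lyapunov inequality

Following [4], $\mathcal K^1$ is the class of increasing homeomorphisms $[0,\infty)\to[0,1)$. Fix any $p\in[0,1)$ and any $\kappa\in\mathcal K^1$ with a continuous positive derivative on $\mathbb R_+$. The inequality of [4] is
$$\dot V\le-\frac1{(1-p)T_c}\,\frac{\kappa(V)^p}{\kappa'(V)}.\tag{2}$$
A continuous $V>0$ *satisfies (2) on* an open set $O\subseteq\Omega$ if (2) holds along all arcs in $O$, with $\dot V$ the upper right Dini derivative. A $C^1$ function satisfies it *strictly* on a set if $\mathcal DV$ is smaller than the right-hand side at every point of that set.

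Put $\sigma=\kappa^{1-p}$, so that the right-hand side of (2) equals $-1/(T_c\sigma'(V))$.

**Lemma 1.**

(i) A continuous $V>0$ satisfies (2) on $O$ if and only if $U=T_c\sigma(V)$, which takes values in $(0,T_c)$, obeys $U(y(0))\ge t+U(y(t))$ for all arcs in $O$. This holds whenever $V$ satisfies (2) strictly on $O$.

(ii) Let $U:\Omega\to(0,T_c)$ be $C^1$, with $\mathcal DU<0$ on $\Omega$ and $\mathcal DU<-1$ on a relatively closed set $A\subseteq\Omega$. Put $V_0=\sigma^{-1}(U/T_c)$. Then some real analytic $V$ on $\Omega$ has $V_0/2<V<2V_0$ and $\mathcal DV<0$, and satisfies (2) strictly on $A$.

*Proof.* (i) By the chain rule, (2) says that the Dini derivative of $U(y(t))+t$ is nonpositive. For a continuous function, this is equivalent to being nonincreasing. In the strict case, $\mathcal DU<-1$ can be integrated along the arc.

(ii) The function $V_0$ is $C^1$ and meets all the required inequalities. Since $F$ is usc with compact values and $A$ is closed in $\Omega$, these inequalities define an open set of triples $(x,V(x),\nabla V(x))$. Apply (R2) with $\eta(x)$ equal to the distance from $(x,V_0(x),\nabla V_0(x))$ to the complement of that set. ∎

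### D. Smooth functions on compact sets

Let $K\subset\mathbb R^n$ be nonempty and compact. Let $d$ be the Euclidean distance to the compact set $G=\{(z,v):z\in K,\ v\in F(z)\}$. For an absolutely continuous curve $y:[0,t]\to\mathbb R^n$, put
$$E(y)=\int_0^td(y(s),\dot y(s))\,ds.$$
This quantity vanishes for solutions that stay in $K$.

**Lemma 2.** Let $y_j$ be curves of durations $t_j\to t<\infty$ with $E(y_j)\to0$. Suppose that $t>0$ or that all $y_j(0)\in K$. Then there is a solution $y:[0,t]\to K$ such that, along a subsequence, $y_j(0)\to y(0)$ and $y_j(t_j)\to y(t)$.

*Proof.* Put $d_j=d(y_j,\dot y_j)$, and let $M$ bound $F$ on $K$. Then $\operatorname{dist}(y_j,K)\le d_j$ and $\|\dot y_j\|\le M+d_j$ a.e. Extend $y_j$ as a constant and $d_j$ as zero after $t_j$. Since $d_j\to0$ in $L^1$, the curves are uniformly bounded and their derivatives are equi-integrable. By the Arzelà–Ascoli and Dunford–Pettis theorems, along a subsequence $y_j\to y$ uniformly, $\dot y_j\to\dot y$ weakly, and $d_j\to0$ a.e. Hence $y([0,t])\subseteq K$, and (R3) applies. ∎

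The next lemma is a variant of the duality between trajectories and smooth Hamilton–Jacobi subsolutions due to Vinter [14]. A direct proof is included.

**Lemma 3.** Let $a$ be usc and $b$ be lsc on $K$, both bounded. Suppose that $a(y(t))+t<b(y(0))$ for every solution $y:[0,t]\to K$, $t\ge0$. Then some $U\in C^\infty(\mathbb R^n)$ satisfies $a<U<b$ and $\mathcal DU<-1$ on $K$.

*Proof.* Take $L>\sup b-\inf a$. No solution of duration $L$ stays in $K$. By Lemma 2, the infimum $E_0$ of $E$ over curves of duration $L$ is positive. Cutting a curve of duration $t$ into pieces of duration $L$ gives
$$t\le L+LE(y)/E_0.\tag{3}$$

We claim that, for some integer $N\ge1$, every curve with both endpoints in $K$ satisfies
$$J(y):=a(y(t))+(1+1/N)\,t-NE(y)\le b(y(0))-1/N.\tag{4}$$
Otherwise, choose for each $N$ a violating curve $y_N$ of duration $t_N$. Then $NE(y_N)\le C+2t_N$ with $C$ independent of $N$. By (3), $E(y_N)\to0$ and $t_N$ is bounded. Lemma 2 and semicontinuity yield a solution in $K$ with $a(y(t))+t\ge b(y(0))$, a contradiction.

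Fix such an $N$. For $x\in\mathbb R^n$, let $u(x)$ be the supremum of $J(y)$ over the curves that start at $x$ and end in $K$. Curves of duration zero and (4) give $a\le u\le b-1/N$ on $K$. Prepending a straight segment shows that, for all $x,v\in\mathbb R^n$ and $h>0$,
$$u(x)\ge u(x+hv)+(1+1/N)h-N\int_0^hd(x+sv,v)\,ds.\tag{5}$$
Taking $v=(x'-x)/h$ and $h\to0$ gives $u(x)\ge u(x')-N\|x-x'\|$. Thus $u$ is finite and $N$-Lipschitz.

If $(z,v)\in G$, then $d(x+sv,v)\le\|x+sv-z\|$. Hence (5) gives, wherever $u$ is differentiable,
$$\nabla u(x)\cdot v\le-1-1/N+N\|x-z\|.$$
Let $\phi$ be a nonnegative mollifier supported in the ball of radius $1/(4N^2)$, and put $U=u*\phi+1/(2N)$. Since $|u*\phi-u|\le1/(4N)$, we have $a<U<b$ on $K$. Moreover, $\mathcal DU\le-1-3/(4N)$ on $K$. ∎

## III. Lyapunov characterizations of predefined-time stability

This section contains the main results. The first one weakens the hypothesis of [4, Theorem 1] until it becomes necessary. The others determine when, and with which constant, a single function suffices.

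**Theorem 1.** For fixed $\rho$ and $T_c\in\mathbb R_+$, the following are equivalent.

(a) The origin of (1) is fixed-time stable and $T^*\le T_c$.

(b) For every $\mu\in(0,1)$, there is a continuous, positive definite, radially unbounded function $V$ that is nonincreasing along solutions and satisfies (2) on $A_\mu$.

In (b), $V$ can be chosen real analytic on $\Omega$, with $\mathcal DV<0$ on $\Omega$ and with (2) strict on $A_\mu$. In particular, the origin is predefined-time stable if and only if, for every $T_c\in\mathbb R_+$, (b) holds for some $\rho$.

*Proof.* Assume (b). Any one of the functions $V$ shows that solutions are bounded, that the origin is Lyapunov stable, and that no solution leaves it. If a solution had $y(T_c)\ne0$, the compact set $y([0,T_c])$ would lie in some $A_\mu$. By Lemma 1(i), a function with values in $(0,T_c)$ would then decrease by at least $T_c$, which is impossible. This proves (a).

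Assume (a), and fix $\mu$. Choose $0<\ell_0<\ell_1$ such that $A_\mu\subseteq A:=\{\ell_0\le W\le\ell_1\}$. Every arc has duration less than $T_c$. Hence Lemma 3 applies on $K=\{\ell_0/2\le W\le2\ell_1\}$ with $a=0$ and $b=T_c$. It gives a smooth $U_0$ with $0<U_0<T_c$ and $\mathcal DU_0<-1$ on $K$.

Let $\lambda_0,\lambda_1:\mathbb R\to[0,1]$ be smooth and nondecreasing, rising from $0$ to $1$ on $[\ell_0/2,\ell_0]$ and $[\ell_1,2\ell_1]$, respectively. Put
$$U_1=\lambda_0(W)(1-\lambda_1(W))U_0+\lambda_1(W)T_c.$$
Then $0\le U_1\le T_c$ and $U_1=U_0$ on $A$. In the two transition regions, the derivative of $U_1$ along $v\in F(x)$ is, respectively,
$$\lambda_0\nabla U_0\cdot v+\lambda_0'U_0\nabla W\cdot v,\qquad(1-\lambda_1)\nabla U_0\cdot v+\lambda_1'(T_c-U_0)\nabla W\cdot v.$$
Both are nonpositive, so $\mathcal DU_1\le0$ everywhere.

The usc function $\mathcal DU_0$ has a maximum smaller than $-1$ on $A$. Therefore, for small $\eta>0$,
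$$U=(1-\eta)U_1+\eta T_c\frac W{1+W}$$
has $\mathcal DU<-1$ on $A$. Also, $0<U<T_c$ and $\mathcal DU<0$ on $\Omega$, $U\to0$ at the origin, and $U\to T_c$ at infinity. The function $V$ of Lemma 1(ii), extended by $V(0)=0$, has all the stated properties. ∎

**Remark 1.** The criterion of [4, Theorem 1] is the case of (b) in which $V$ depends on neither $\mu$ nor $\rho$. In this note $V$ may always depend on $\rho$. Example 2 shows that the dependence on $\mu$ cannot be removed, even for the systems considered in [4].

We now look for one function on all of $\Omega$. Let $T^\sharp$ be the pointwise infimum of all usc countdowns, a family that contains the constant $\infty$. Both properties pass to infima, so $T^\sharp$ is the least usc countdown. Let $T^\flat$ be the least usc countdown of the reversed system $\dot x\in-F(x)$, and define
$$\Theta=\sup_{x\in\Omega}\big(T^\sharp(x)+T^\flat(x)\big).\tag{6}$$
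Since $T^\sharp\ge T^+$ and $T^\flat\ge T^-$, upper semicontinuity gives
$$\Theta\ge\sup_\Omega\big(\overline{T^+}+\overline{T^-}\big).\tag{7}$$

No behavior of $V$ at the origin or at infinity will be prescribed. Its place is taken by the following condition, which is necessary for fixed-time stability.

**(H)** Every solution extends to $[0,\infty)$, and the only solution starting at the origin is zero.

**Theorem 2.** Fix $\rho$ and $T_c\in\mathbb R_+$.

(i) If (H) holds and a continuous $V:\Omega\to\mathbb R_+$ satisfies (2) on $\Omega$, then the origin is fixed-time stable and $T^*\le\Theta\le T_c$.

(ii) Conversely, if the origin is fixed-time stable and $T_c\ge\Theta$, such a function exists. If $T_c>\Theta$, it can be chosen real analytic, with (2) strict on $\Omega$.

*Proof.* (i) By Lemma 1(i), $U=T_c\sigma(V)$ is a continuous countdown, and $T_c-U$ is one for the reversed system. Thus $T^\sharp\le U$ and $T^\flat\le T_c-U$, so $T^+\le\Theta\le T_c$. By (H), every solution vanishes on $[\Theta,\infty)$.

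If the origin were not Lyapunov stable, there would be $\varepsilon>0$ and solutions with $y_j(0)\to0$ that first reach the sphere of radius $\varepsilon$ at times $t_j\le T_c$. Lemma 2 with $K=\varepsilon\mathbb B$ would give a solution from the origin to that sphere, contrary to (H).

(ii) *Step 1: a continuous function.* Put $a=T^\sharp$ and $b=\Theta-T^\flat$. Both are countdowns, $a$ is usc, $b$ is lsc, and $0\le a\le b\le\Theta$. Let $K_k=\{2^{-k}\le W\le2^k\}$. Since $W$ decreases along arcs, an arc with both endpoints in $K_k$ lies in $K_k$.

We construct smooth functions $U_k$ such that
$$a-2^{-k}<U_k<b+2^{-k},\qquad\mathcal DU_k<-1\qquad\text{on }K_k.\tag{8}$$
Lemma 3, applied to $a-1/2$ and $b+1/2$, gives $U_1$. Given $U_k$, define
$$a_k=\max\{a,U_k-2^{-k}\},\qquad b_k=\min\{b,U_k+2^{-k}\}\qquad\text{on }K_k,$$
and $a_k=a$, $b_k=b$ on $K_{k+1}\setminus K_k$. As $K_k$ is closed, $a_k$ is usc and $b_k$ is lsc. For an arc in $K_{k+1}$ from $x$ to $z$ of duration $t$:

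- $a(z)+t\le a(x)\le b_k(x)$;
- if $z\in K_k$, then $U_k(z)-2^{-k}+t\le b(z)+t\le b(x)$;
- if $x,z\in K_k$, then $U_k(z)+t\le U_k(x)$.

Together these give $a_k(z)+t\le b_k(x)$. Apply Lemma 3 on $K_{k+1}$ to $a_k-2^{-k-1}$ and $b_k+2^{-k-1}$. The resulting $U_{k+1}$ satisfies (8) with index $k+1$, and $|U_{k+1}-U_k|<2^{1-k}$ on $K_k$.

Hence $U_k$ converges locally uniformly on $\Omega$ to a continuous countdown $u$ with $0\le u\le\Theta$. Arcs of positive duration start and end at every point of $\Omega$, so in fact $0<u<\Theta$. By Lemma 1(i), $V=\sigma^{-1}(u/T_c)$ satisfies (2) on $\Omega$.

*Step 2: an analytic function.* Let $T_c>\Theta$, and choose $\varepsilon\in(0,1)$ with $\Theta+2\varepsilon<(1-\varepsilon)T_c$. Take a smooth, locally finite partition of unity $(\chi_i)_{i\ge1}$ on $\Omega$ with compact supports $S_i$. Let $M_i$ bound $|\nabla\chi_i(x)\cdot v|$ for $x\in S_i$ and $v\in F(x)$, and put $\varepsilon_i=2^{-i}\varepsilon/(1+M_i)$.

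Lemma 3 gives smooth functions $u_i$ with $|u_i-u|<\varepsilon_i$ and $\mathcal Du_i<-1$ on $S_i$. Then $\hat u=\sum_i\chi_iu_i$ satisfies $|\hat u-u|<\varepsilon$. Since $\sum_i\nabla\chi_i=0$, for $v\in F(x)$ we have
$$\nabla\hat u\cdot v=\sum_i\chi_i\nabla u_i\cdot v+\sum_i(u_i-u)\nabla\chi_i\cdot v<-1+\varepsilon.$$
Thus $U=(\hat u+\varepsilon)/(1-\varepsilon)$ takes values in $(0,T_c)$ and has $\mathcal DU<-1$. Lemma 1(ii) with $A=\Omega$ finishes the proof. ∎

**Remark 2.** Step 1 adapts the successive approximations used for the Katětov–Tong insertion theorem; compare the order-preserving separation theorems in [15]. Smoothing results related to Step 2 are given in [16], [17].

The next task is to compare $\Theta$ with $T^*$. An arc $y$ of duration $t$ *depends continuously on its initial point* if, whenever $x_j\to y(0)$, there are for large $j$ arcs $y_j$ of duration $t$ with $y_j(0)=x_j$ and $y_j(t)\to y(t)$. Continuous dependence on the final point is defined by reversing time. Consider the following conditions.

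**(C1)** Every arc depends continuously on its initial point.

**(C2)** Every arc in some fixed neighborhood of the origin depends continuously on its final point.

Both hold if $F$ is locally Lipschitz on $\Omega$ in the Hausdorff metric [13, Sec. 2.4]. Moreover, (C1) follows from forward uniqueness, and (C2) from backward uniqueness in a punctured neighborhood of the origin [10, §8].

**Theorem 3.** Let the origin be fixed-time stable, and put $\tau_0=\limsup_{x\to0}T(x)$. Assume (C1), and either (C2) or $\tau_0=0$. Then
$$T^*\le\Theta\le T^*+\tau_0\le2T^*.\tag{9}$$

*Proof.* The outer inequalities follow from (7) and $\tau_0\le T^*$. For the middle one, it suffices to show that $T^\flat\le T^*-T$ and $T^\sharp\le T+\tau_0$.

Let $y$ be an arc of duration $t$ from $x$. Choose $x_j\to x$ with $T^-(x_j)\to\overline{T^-}(x)$, and arcs $y_j$ as in (C1). Then $T^-(y_j(t))\ge t+T^-(x_j)$, so
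$$T^*\ge\overline{T^-}(y(t))\ge t+\overline{T^-}(x).\tag{10}$$
Thus $\overline{T^-}$ is a usc countdown of the reversed system, and it equals $T^\flat$. Taking the supremum over $y$ in (10) gives $T^\flat\le T^*-T$.

Next,
$$\overline T\le T+\tau_0\quad\text{on }\Omega.\tag{11}$$
Indeed, take solutions $y_j$ with $y_j(0)\to x$ whose arrival times at the origin tend to $\overline T(x)$. They stay in a compact sublevel set of $W$, and all solutions from $x$ vanish at time $t=T(x)$. By Lemma 2, $y_j(t)\to0$. The arrival time of $y_j$ is at most $t+T(y_j(t))$, which proves (11).

If $\tau_0=0$, then (11) shows that $T$ is a usc countdown. Hence $T^\sharp=T$, as required.

Otherwise, choose $c>0$ so small that (C2) applies to the arcs in $Z=\{0<W\le c\}$. The argument for (10), with time reversed, gives $\overline T(y(0))\ge t+\overline T(y(t))$ for these arcs. Define
$$u(x)=\sup\{t+\overline T(y(t)):\ y\text{ is an arc of duration }t,\ y(0)=x,\ y(t)\in Z\}.$$
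This is a countdown by concatenation, and $u\le T+\tau_0$ by (11).

Arcs starting in $Z$ remain there, so $u=\overline T$ on $Z$. On $\{W\ge c\}$, the supremum may be restricted to arcs ending on $\{W=c\}$. For initial points in a bounded set, these arcs stay in a compact subset of $\Omega$ and last at most $T^*$. Lemma 2 therefore shows that the restriction of $u$ to $\{W\ge c\}$ is usc. The sets $Z$ and $\{W\ge c\}$ are closed in $\Omega$ and cover it, so $u$ is usc. Consequently $T^\sharp\le u\le T+\tau_0$. ∎

A factor of two is harmless when the bound can be tuned.

**Corollary 1.** Suppose that (C1) and (C2) hold for every $\rho$, as is the case when $F(\cdot;\rho)$ is locally Lipschitz on $\Omega$. Then the origin is predefined-time stable if and only if, for every $T_c\in\mathbb R_+$, there are a parameter $\rho$ for which (H) holds and a real analytic $V:\Omega\to\mathbb R_+$ satisfying (2) strictly on $\Omega$.

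*Proof.* Sufficiency is Theorem 2(i). For necessity, choose $\rho$ with $T^*<T_c/2$. Then $\Theta<T_c$ by Theorem 3, and Theorem 2(ii) applies. ∎

Discontinuous settling-time functions go back to [1]. The following examples show how much they can cost. Both use the coordinate $s=-\ln\|x\|$ and the functions
$$q(s)=\frac1{2\pi\cosh(s/2)},\qquad Q(s)=\int_{-\infty}^sq(r)\,dr.$$
Here $Q(\infty)=1$, and
$$\|x\|/q(s)=\pi\big(\|x\|^{1/2}+\|x\|^{3/2}\big).\tag{12}$$

**Example 1 (the factor two is optimal).** Let $n\ge2$, $\varepsilon>0$ and $\theta=x_1/\|x\|$. Consider
$$\dot x=f(x)=-\frac{x}{g(s,\theta)},\qquad g(s,\theta)=\varepsilon q(s)+q(s-1/\theta),$$
where $f(0)=0$ and the last term is zero for $\theta=0$. All derivatives of $q$ decay exponentially, so $f$ is $C^\infty$ on $\Omega$. By (12), it is continuous at the origin.

Solutions move inward along rays, with $dt=g\,ds$. For $\theta\neq0$,
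$$T^+=\varepsilon(1-Q(s))+1-Q(s-1/\theta),\qquad T^-=\varepsilon Q(s)+Q(s-1/\theta).$$
For $\theta=0$, only the terms containing $\varepsilon$ remain. Thus the origin is fixed-time stable, with $T^*=1+\varepsilon$ and $\tau_0=1$.

Let $\theta\to0^+$ in the first formula and $\theta\to0^-$ in the second. At points with $\theta=0$, this gives $\overline{T^+}+\overline{T^-}\ge2+\varepsilon$. By (7) and (9),
$$\Theta=T^*+\tau_0=2+\varepsilon.$$
The ratio $\Theta/T^*$ therefore takes every value in $(1,2)$.

The family $\dot x=\rho f(x)$, $\rho>0$, is predefined-time stable and is covered by Theorem 1 and Corollary 1. It satisfies the hypothesis of [4, Theorem 1] for no choice of $V,\kappa,p,\rho,T_c$, since that hypothesis gives $T\le T_c\sigma(V)\to0$ at the origin.

**Example 2 (forward uniqueness is not enough).** We construct a continuous planar vector field with unique forward solutions and a fixed-time stable origin, such that $T^*\le2$ and $\Theta=\infty$.

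Fix a map $\nu:\{2,3,\dots\}\to\{1,2,\dots\}$ with $\nu(j)<j$ that takes each value infinitely often. Choose intervals $I_j=[c_j-2r_j,c_j+2r_j]\subset(0,1)$, with $r_j>0$, such that:

1. $c_i\notin I_j$ for $i<j$;
2. for $j\ge2$, $|c_j-c_{\nu(j)}|<1/j$, and $c_j\notin I_i$ whenever $\nu(j)<i<j$.

This can be done inductively. By property 1, $c_{\nu(j)}$ lies outside the finitely many closed intervals named in property 2. Take $c_j$ close to it and different from all earlier centers, and then take $r_j$ small.

Write $z_+=\max\{z,0\}$, and put
$$\beta(z)=6\,(z(1-z))_+,\qquad\psi(z)=-2\operatorname{sign}(z)\min\{|z|^{1/2},(2-|z|)_+\}.$$
The function $\beta$ is supported in $[0,1]$ and has integral one. In the coordinates $x=e^{-s}(\cos\theta,\sin\theta)$, $-\pi<\theta\le\pi$, consider $\dot s=1/g$, $\dot\theta=h/g$, where
$$g=q(s)+\sum_{k\ge1}\beta(s-2k)\Big(1-\frac{|\theta-c_k|}{r_k}\Big)_+,\qquad h=\sum_{k\ge1}\beta(s-2k-1)\,r_k\,\psi\Big(\frac{\theta-c_k}{r_k}\Big).$$
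The sums are locally finite and $|h|\le1$. By (12), the vector field extends continuously by zero at the origin.

The norm of a solution never increases. The equation $d\theta/ds=h$ has unique forward solutions, because $\psi(z)-2z$ is nonincreasing. Since $dt=g\,ds$, so does the planar system.

The term $q$ contributes at most one to the travel time of a solution, and so does each summand of $g$. Suppose that the $k$th summand contributes. Since $\theta$ is constant for $2k\le s\le2k+1$, the variable $z=(\theta-c_k)/r_k$ satisfies $|z|<1$ at $s=2k+1$. On the next unit interval, $|z|^{1/2}$ decreases at rate $\beta(s-2k-1)$ until it vanishes. Hence $\theta=c_k$ at $s=2k+2$. By property 1, all later summands of $g$ and $h$ vanish on that ray. At most one summand therefore contributes, and $T^*\le2$.

Now let $m_k$ be the value of $T^\sharp$ at $(s,\theta)=(2k,c_k)$, and let $m=\inf_km_k$. The ray $\theta=c_k$, for $2k\le s\le2k+2$, is an arc of duration at least one. If $\nu(j)=k$, the ray $\theta=c_j$, for $2k+2\le s\le2j$, is an arc by property 2. Since $T^\sharp$ is a usc countdown,
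$$m_k\ge1+T^\sharp(2k+2,c_k)\ge1+\limsup_{j\to\infty,\ \nu(j)=k}T^\sharp(2k+2,c_j)\ge1+m.$$
Thus $m=\infty$, and $\Theta=\infty$. By Theorem 2(i), no continuous $V:\Omega\to\mathbb R_+$ satisfies (2) on $\Omega$, whatever $\kappa$, $p$ and $T_c$ are.

## IV. Application: robust tuning of predefined-time controllers

### A. Problem statement

The design in [4, Sec. IV] reduces an affine control system to an integrator $\dot x=v+\Delta$, with control $v$ and disturbance $\Delta$. If a feedback $v\in F(x;\rho)$ is evaluated with a measurement error, the closed loop is described by
$$\dot x\in F_\delta(x):=F(x+\delta(x)\mathbb B)+\delta(x)\mathbb B.\tag{13}$$
Here $\delta$ is a *margin*, that is, a continuous positive definite function bounding the error and the disturbance. Model (13) makes sense for every system (1). The problem is to decide which settling-time bounds remain valid for some margin.

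### B. Proposed solution

**Corollary 2.** Fix $\rho$, and let the origin of (1) be fixed-time stable.

(i) If $T_c>\Theta$, there is a margin for which the origin of (13) is fixed-time stable with settling times at most $T_c$.

(ii) If $T_c<\Theta$, then for every margin some solution of (13) avoids the origin throughout $[0,T_c]$.

*Proof.* (i) Step 2 of the proof of Theorem 2 gives a smooth $U:\Omega\to(0,T_c)$ with $\mathcal DU<-1$. By upper semicontinuity, each $z\in\Omega$ has a neighborhood and a number $\delta_z>0$ such that, for $x$ in that neighborhood,
$$\nabla U(x)\cdot v<-1,\qquad\nabla W(x)\cdot v<0\qquad\text{for all }v\in F(x+\delta_z\mathbb B)+\delta_z\mathbb B.$$
Average the numbers $\delta_z$ with a subordinate partition of unity, take the minimum with $\|x\|$, and set $\delta(0)=0$. This is a margin, and both inequalities hold for $x\in\Omega$ and $v\in F_\delta(x)$. The second gives boundedness of solutions and Lyapunov stability. The first bounds the duration of every arc by $T_c$.

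(ii) Fix a margin $\delta$, and let $T^\pm_\delta$ denote the functions $T^\pm$ of (13). We use the following observation. Given $0\le\lambda<\lambda'$ and a compact $C\subset\Omega$, there is $\eta>0$ such that, if $y$ is an arc of $F_{\lambda\delta}$ in $C$ and $\xi$ is Lipschitz with $\|\xi\|,\|\dot\xi\|\le\eta$, then $y+\xi$ is an arc of $F_{\lambda'\delta}$. Indeed, it suffices that $\lambda\delta(x)+\eta\le\lambda'\delta(x')$ whenever $x\in C$ and $\|x'-x\|\le\eta$, and this holds for small $\eta$.

Put $u=\overline{T^+_{\delta/2}}$. Let $y$ be an arc of (1) of duration $t$, and choose $z_j\to y(t)$ with $T^+_{\delta/2}(z_j)\to u(y(t))$. For large $j$, the translate $y+z_j-y(t)$ is an arc of $F_{\delta/2}$ ending at $z_j$. Hence $u(y(0))\ge t+u(y(t))$. So $u$ is a usc countdown of (1), and $T^\sharp\le u$.

Next, let $0<t<u(x)$. There are arcs $y_j$ of $F_{\delta/2}$ of duration $t$ with $y_j(0)\to x$. Since $F_{\delta/2}$ is locally bounded, for some $h\in(0,t]$ and all large $j$ the sets $y_j([0,h])$ lie in one compact subset of $\Omega$. By the observation, for large $j$ the curve
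$$s\mapsto y_j(s)+(1-s/h)_+\,(x-y_j(0))$$
is an arc of $F_\delta$ from $x$ of duration $t$. Thus $T^\sharp\le u\le T^+_\delta$.

Reversing time gives $T^\flat\le T^-_\delta$. If $T_c<\Theta$, then $T^+_\delta(x)+T^-_\delta(x)>T_c$ at some $x$. Concatenation at $x$ gives an arc of (13) of duration greater than $T_c$. ∎

**Remark 3.** For a closed loop that is locally Lipschitz off the origin, tuning the nominal bound below $T_c/2$ guarantees the deadline $T_c$ for some margin. By Example 1, when $n\ge2$, no larger fraction of $T_c$ works for all such systems. In Example 2, every margin destroys fixed-time stability.

## V. Conclusion

For upper semicontinuous inclusions with nonempty compact convex values, the inequality of [4], imposed on one annulus at a time, characterizes predefined-time stability and recovers the exact settling-time bound. For a fixed-time stable origin, one positive continuous function on the punctured space achieves precisely the constants $T_c\ge\Theta$, and $\Theta$ is also the threshold for robust settling-time bounds. For systems locally Lipschitz off the origin, $\Theta\le2T^*$, with an optimal factor when $n\ge2$. The converse results are existence statements; computing the functions and the margins for specific classes of systems is left for future work.

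## References

[1] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[2] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] J. D. Sánchez-Torres, D. Gómez-Gutiérrez, E. López and A. G. Loukianov, "A class of predefined-time stable dynamical systems," *IMA J. Math. Control Inform.*, vol. 35, 2018.

[4] E. Jiménez-Rodríguez, A. J. Muñoz-Vázquez, J. D. Sánchez-Torres, M. Defoort and A. G. Loukianov, "A Lyapunov-like characterization of predefined-time stability," arXiv:1910.14604.

[5] "Unified predefined-time stability conditions of nonlinear systems with Lyapunov analysis," arXiv:2404.01164.

[6] K. Garg, "Equivalence of finite- and fixed-time stability to asymptotic stability," arXiv:2603.22802.

[7] R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres and M. Defoort, "On the design of new classes of fixed-time stable systems with predefined upper bound for the settling time," arXiv:1901.02782.

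[8] D. S. Jagt and M. M. Peet, "Lyapunov functions can exactly quantify rate performance of nonlinear differential equations," arXiv:2601.01538.

[9] F. Lopez-Ramirez, D. Efimov, A. Polyakov and W. Perruquetti, "Conditions for fixed-time stability and stabilization of continuous autonomous systems," *Systems Control Lett.*, vol. 129, 2019.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[11] F. H. Clarke, Yu. S. Ledyaev and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, 1998.

[12] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, 1934.

[13] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[14] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM J. Control Optim.*, vol. 31, 1993.

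[15] L. Nachbin, *Topology and Order*. Van Nostrand, 1965.

[16] A. Fathi and P. Pageault, "Smoothing Lyapunov functions," *Trans. Amer. Math. Soc.*, vol. 371, 2019.

[17] P. Bernard and S. Suhr, "Smoothing causal functions," arXiv:1711.03883.
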